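# Fast Rates for Support Vector Machines with a Designed Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hinge loss minimizers attain the rate $n^{-\kappa/(2\kappa-1+\rho)}$ when the approximation error of the model class is negligible. For kernel classes, the known bounds that include this error are much slower. We show that the ordinary binary support vector machine can nevertheless attain this rate for the excess prediction error, up to a logarithmic factor. The result holds for smooth boundary fragments with a design density bounded above and below, under bounded noise or a two-sided margin condition. The kernel depends on $n$, is drawn independently of the data, and adapts to the unknown margin and smoothness.

The rate follows from a general theorem. Suppose the design density is bounded, neither label is rare, and a region of non-negligible mass and margin is known to have Bayes label $+1$. Then a support vector machine can match, up to logarithms and down to order $1/n$, the polynomial rate of any algorithm of nearly linear circuit size that outputs a linear classifier in fixed features of logarithmic word length. The kernels are artificial and very ill-conditioned: the results concern what the method can do in principle.

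**Keywords:** support vector machine, fast rate, margin condition, approximation error, interpolation

## 1. Introduction

We study binary classification with a feature $X\in[0,1)^d$ and a label $Y\in\{\pm1\}$. Let $P$ be their joint law, $Q$ the law of $X$, and $\eta(x)=\mathbb E[Y\mid X=x]$. The Bayes rule is $g^*=\operatorname{sign}\eta$, where $\operatorname{sign}0=1$. A classifier $g$ has excess prediction error

$$\mathcal E(g):=P(g(X)\ne Y)-P(g^*(X)\ne Y)=\int_{\{g\ne g^*\}}|\eta|\,dQ .$$

Given independent examples $(X_1,Y_1),\dots,(X_n,Y_n)$ and a kernel $K$, the support vector machine (SVM) is a minimizer $\hat f_n$ of

$$\frac1n\sum_{i=1}^n(1-Y_if(X_i))_++\lambda\|h\|_{\mathcal H_K}^2,\qquad f=b+h,\quad b\in\mathbb R,\quad h\in\mathcal H_K . \tag{1}$$

This is the two-category case of the machine of Lee, Lin, and Wahba (2004).

Tarigan and van de Geer (2008) replace the penalty in (1) by a model class with complexity parameter $\rho\in(0,1)$. Under a margin condition with parameter $\kappa\ge1$, they bound the excess hinge risk by a multiple of the approximation error plus $n^{-\kappa/(2\kappa-1+\rho)}$. The second term is the minimax rate for decision boundaries of smoothness $(d-1)/\rho$ (Mammen and Tsybakov, 1999; Tsybakov, 2004). They leave aside both the kernel penalty and the approximation error. This raises the question whether the machine (1) can attain that rate at all, with no approximation term left over.

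Earlier results point to a negative answer. Oracle inequalities for (1), such as those of Steinwart and Scovel (2007) and Blanchard, Bousquet, and Massart (2008), require the kernel class to approximate the jump of $g^*$. For bounded noise and a smooth boundary, the Gaussian kernel bounds of Steinwart and Christmann (2008, Chapter 8) and Hamm and Steinwart (2021) give the exponent $1/(d+1)$. This is so even for a hyperplane, where the minimax exponent is $1$. Over linear functions, convex loss minimization can fail under mild label noise (Long and Servedio, 2010; Awasthi et al., 2015). Daniely, Linial, and Shalev-Shwartz (2014) prove lower bounds for arbitrary kernels in an agnostic large margin setting, assuming that the learner nearly minimizes the theoretical surrogate risk.

We show that the answer is positive for boundary fragments, under Conditions A and B below. The loss, the penalty and the offset in (1) are unchanged. Only $K$ and $\lambda$ are chosen, and they are chosen before the data are seen. The resulting machine fits every training label with high probability. We bound its prediction error directly, without passing through its hinge risk.

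The proof shows that the quadratic program (1) can carry out a computation. When the scales of the kernel are widely separated, the solution treats the examples one after another, and each example performs one nonlinear operation. We use some examples as data and others as logic gates. Two obstacles have to be overcome. The gates have random labels with unknown probabilities. Also, a test point is as likely as a training point to land on a gate, so almost all of the computation must take place while predicting the correct label.

Several ideas have precedents. Abbe and Sandon (2020) emulate learning algorithms by stochastic gradient descent on a designed neural network. Dobkin, Lipton, and Reiss (1979) encode circuits in linear programs, and Xie and Seung (2003) obtain feedforward computations from energies with geometrically decreasing weights. Computing with unreliable gates goes back to von Neumann (1956). Our recursion (4) uses the passive-aggressive step of Crammer et al. (2006). Interpolation is compatible with optimal rates in regression (Belkin, Rakhlin, and Tsybakov, 2019; Haas et al., 2023). We know of no earlier emulation theorem for (1).

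The algorithms to be emulated are the following.

**Definition of a linear learner.** *Let $\ell\ge\log_2n$ and $I\ge0$ be integers. A* linear learner with word length $\ell$ *specifies, for each $i=0,\dots,I$:*

- *a circuit of NOR gates that reads the labels and the first $\ell$ binary digits of the coordinates of $2^i$ examples, and outputs bits $\sigma_1,\dots,\sigma_{D_i}\in\{0,1\}$;*
- *integer-valued functions $\varphi_{i0},\dots,\varphi_{iD_i}$ of the first $\ell$ digits of the coordinates of $x$, with $\sum_j|\varphi_{ij}(x)|\le2^\ell$.*

*Its $i$-th classifier is $g_i=\operatorname{sign}(\varphi_{i0}+\sum_{j\ge1}\sigma_j\varphi_{ij})$. Its* size $T$ *is the total number of inputs, gates and outputs of the circuits. We write $e_i:=\mathbb E\,\mathcal E(g_i)$ when the examples are drawn independently from $P$.*

Section 2 states the results. Section 3 contains the proof of the emulation theorem and its supporting lemmas. The Appendix constructs the learner used for boundary fragments.

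## 2. Fast Rates for Support Vector Machines

We begin with the margin and complexity conditions. Write $x=(u,x_d)$ with $u\in[0,1)^{d-1}$. Fix $d\ge2$, an integer $r\ge0$ and a constant $L\ge1$.

**Condition A** (Margin condition). *The density of $Q$ lies between $1/L$ and $L$. There are $\kappa\in[1,L]$ and $\theta:[0,1)^{d-1}\to[1/4,3/4]$ such that, whenever $x_d\ne\theta(u)$,*

$$L^{-1}|x_d-\theta(u)|^{\kappa-1}\le\eta(x)\operatorname{sign}(x_d-\theta(u))\le L|x_d-\theta(u)|^{\kappa-1}.$$

**Condition B** (Complexity constraint). *There is $\rho\in[0,L]$ with the following property. For every $0<\varepsilon\le1$ and every cube of side at most $\varepsilon^{\rho/(d-1)}$, some polynomial of degree at most $r$ is uniformly within $L\varepsilon$ of $\theta$ on that cube.*

For $\kappa=1$, Condition A allows arbitrary measurable noise with $|\eta|\ge1/L$. For $\kappa>1$ it is a two-sided condition of the type used by Castro and Nowak (2008), and it restricts the noise near the boundary more than the condition of Tarigan and van de Geer (2008) does. Condition B covers Hölder boundaries of order $\beta\le r+1$, with $\rho=(d-1)/\beta$. It also covers polynomial boundaries of degree at most $r$, with $\rho=0$.

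**Theorem 1.** *For every $n\ge3$ there are $\lambda_n>0$ and a random kernel $K_n$, independent of the data and depending only on $n,d,r,L$, with the following property. For every $P$ satisfying Conditions A and B, and every $0<\lambda\le\lambda_n$,*

$$\mathbb E\,\mathcal E(\operatorname{sign}\hat f_n)\le C(\log n)^C\,n^{-\frac{\kappa}{2\kappa-1+\rho}}, \tag{2}$$

*where $C$ depends only on $d,r,L$. For any given family of such distributions that is totally bounded in total variation, there is a deterministic kernel with the same property on that family.*

The kernel uses neither $\kappa$ nor $\rho$. For a linear boundary with bounded noise and $r\ge1$, the rate is $1/n$ up to logarithms in every fixed dimension. The exponent in (2) is minimax optimal for the Hölder and polynomial classes when $L\ge2^\kappa$; the standard argument is recalled in the Appendix.

Theorem 1 is a consequence of a general result that needs no smoothness.

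**Condition C** (Anchor). *The density of $Q$ is at most $\Lambda$, and $P(Y=-1)\ge1/L$. A given finite union $\mathcal X_0$ of dyadic cubes satisfies $\int_{\mathcal X_0}\eta\,dQ\ge1/L$.*

Put $\Delta:=\int_{\mathcal X_0}(-\eta)_+\,dQ$. Thus $\Delta=0$ when the Bayes label is $+1$ throughout $\mathcal X_0$.

**Theorem 2.** *There is a constant $C_0$, depending only on $L$, such that the following holds. Let $n\ge3$, fix $\Lambda$ and $\mathcal X_0$, and take a linear learner with $C_0T\ell^5\le n$. There are $\lambda_n>0$ and a random kernel $K_n$ of finite rank, independent of the data, such that for every $P$ satisfying Condition C and every $0<\lambda\le\lambda_n$,*

$$\mathbb E\,\mathcal E(\operatorname{sign}\hat f_n)\le e_I+\frac{C_0}{n}\Big(\ell^3+\ell\sum_{i<I}2^ie_i+T\ell^5\Delta\Big). \tag{3}$$

*With probability at least $1-C_0/n$, the empirical hinge loss of $\hat f_n$ is zero. For any given family of such distributions that is totally bounded in total variation, there is a deterministic kernel with the same properties on that family.*

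If $\Delta=0$ and $T$ is nearly linear in $2^I$, we can take $2^I$ within a logarithmic factor of $n$. The next lemma supplies such a learner. Its proof is in the Appendix.

**Lemma 3.** *Let $2^I\le n$. There is a linear learner with $\ell\le C\log n$ and $T\le C2^I(\log n)^C$ such that, under Conditions A and B,*

$$e_i\le C(\log n)^2\,2^{-i\kappa/(2\kappa-1+\rho)},\qquad i=0,\dots,I .$$

*The learner does not depend on $\kappa$ or $\rho$, and $C$ depends only on $d,r,L$.*

**Proof of Theorem 1.** Take $\mathcal X_0=\{x_d\ge7/8\}$. Condition A implies Condition C, with $8^LL^2$ in place of $L$, and $\Delta=0$. We may assume that $n$ is large. Apply Theorem 2 to the learner of Lemma 3, with $2^I$ of order $n/(\log n)^C$. Since $\kappa/(2\kappa-1+\rho)\le1$, every term of (3) obeys the bound (2). ■

Theorem 2 also applies when no region of constant Bayes label is known. Suppose $\mathbb EY\ge1/L$ and $P(Y=-1)\ge1/L$, and take $\mathcal X_0$ to be the whole cube. Then (3) is at most $e_I+3C_0T\ell^5/n$, with $C_0$ free of $d$ and $\Lambda$. On such problems, every linear learner of polynomial size is matched by an SVM with polynomially many examples.

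**Remark.** We do not bound the hinge approximation error. We show that it need not limit the prediction error. The proof gives no useful lower bound on $\lambda_n$, says nothing about standard kernels such as the Gaussian, and covers two categories only.

## 3. Proof of Theorem 2

In this section $C$ denotes constants depending only on $L$. With sufficiently large constants, chosen in this order, put

$$R=\lceil C\ell\rceil\ge L,\qquad \delta=2^{-14}L^{-3}R^{-1},\qquad N=\lceil CR^3\rceil .$$

Let $\mu_\pm=P(X\in\mathcal X_0,\,Y=\pm1)$ and $\mu=\mu_+$. Condition C gives $\mu_+-\mu_-\ge1/L$, and hence $\mu\in[1/L,1]$. The construction does not use the values of $\mu_\pm$.

*A recursion.* Divide the cube into $G\ge\Lambda n^3$ congruent dyadic cells. Take them fine enough that $\mathcal X_0$ is a union of cells and the first $\ell$ digits are constant on each cell. Call a sample *regular* if its points lie in different cells and both labels occur.

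Suppose the cells are numbered $c=1,\dots,G$, and real numbers $\psi(c,c')$ are given for $c'<c$. For a regular sample, let $b$ be the label in the first occupied cell, and define

$$a_c=b+\sum_{c'<c}\psi(c,c')\alpha_{c'},\qquad
\alpha_c=\begin{cases}y(1-ya_c)_+&\text{if $c$ holds an example with label $y$,}\\0&\text{if $c$ is empty.}\end{cases} \tag{4}$$

We call $a_c$ the *activation* and $\alpha_c$ the *response* of the cell. By Lemma 4 below, there is a kernel for which $\hat f_n$ is arbitrarily close to $a_c+\alpha_c$ on each cell $c$. So on an empty cell with $a_c\ne0$ the machine predicts $\operatorname{sign}a_c$. It remains to choose the numbering and $\psi$.

*Slots.* We shall specify an ordered list of *slots*. Each slot has a weight, and some are called *anchored*. The last one is the *output slot*, whose weight makes the total equal to one.

Every cell independently draws a *mark*. A mark consists of a slot, chosen according to the weights, and $R$ independent fair signs called *tags*. The cell joins the slot it has drawn, except that a cell outside $\mathcal X_0$ that draws an anchored slot joins the output slot. We number the cells slot by slot. The marks are the only randomness in the kernel.

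A *signal* is a linear combination of responses, with coefficients that may depend on the marks but not on the data. By choosing $\psi$, we can make the activation of a cell equal to $b$ plus any signal formed from earlier cells.

Let $X_{n+1}$ be an independent test point. We may generate the marks by first giving independent marks to $X_1,\dots,X_{n+1}$. A cell containing some of these points inherits the mark of the first, and the other cells receive fresh marks. The $n+1$ points lie in different cells except with probability $1/n$.

Call an event concerning the marked examples *likely* if it fails with probability at most $n^{-3}$ when the sample size is Poisson with mean $n$. In the Poisson model the contents of different slots are independent. An anchored slot of weight $w$ then holds independent Poisson numbers of positive and negative examples, with means $nw\mu_\pm$.

We shall require at most $Cn$ likely events. Let $\Omega$ be the event that they all hold and that the $n+1$ points lie in different cells. The Poisson sample size equals $n$ with probability at least $1/(e\sqrt n)$. Hence, for sample size $n$,

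$$\mathbb P(\Omega^c)\le C/n . \tag{5}$$

We describe the recursion on $\Omega$.

*The components.* The list begins with the *initial block* of Lemma 5, which has weight at most $C\ell^3/n$. It produces signals tending to $1$ and to $b$ as a parameter $\Xi$ tends to infinity. For now we work in this limit. We can then cancel $b$, so any affine function of earlier signals can be used as an activation.

Say that a signal $v$ *encodes* a bit $\sigma$ if $|v-\mu\sigma|\le1/(8L)$. Lemmas 6 and 7 provide three operations:

1. From a signal $z$ with $1\le|z|\le12R$, obtain an encoding of $\mathbb 1\{z<0\}$.
2. From encodings of two bits, obtain an encoding of their NOR.
3. From an encoding of $\sigma$, obtain a signal $\tilde\sigma$ with $|\tilde\sigma-\sigma|\le2^{-\ell-2}$.

These operations use *gate slots*, which are anchored and have weight $N/n$. The first two use a bounded number of them, and the third uses at most $CR^2$. Every activation in a gate slot is at least $1/3$.

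*Running the learner.* We append epochs $i=0,\dots,I$. At the start of epoch $i$ we have, for each cell $c$, a signal $s_{i-1}(c)$ such that

$$0<|s_{i-1}(c)|\le\frac1{4n},\qquad\operatorname{sign}s_{i-1}(c)=g_{i-1}(c). \tag{6}$$

Initially $s_{-1}=1/(4n)$ and $g_{-1}=1$.

The epoch begins with $2^i$ groups of $R$ *reading slots*. These are not anchored and have weight $1/n$ each. A cell $c$ in a reading slot has activation $s_{i-1}(c)$. If it holds an example with label $y$, its response is therefore $y-s_{i-1}(c)$.

Let $\chi(c)\in\{\pm1\}$ be the constant $1$, or one of the tags, or one of the $d\ell$ digits coded as a sign. The signal $\sum_c\alpha_c\chi(c)$, summed over a reading slot, is within $1/4$ of the integer $\sum y\chi(c)$, summed over the examples in that slot. The following events are likely:

- A given reading slot holds at most $R$ examples.
- A given group contains a slot with exactly one example.
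- If a given reading slot holds two or more examples, then at least one of its $R$ integer tag sums is different from $\pm1$.

The first two follow from the Poisson distribution with mean one. For the third, a sum of two or more fair signs has absolute value one with probability at most $3/4$.

Subtract each of $\pm1/2,\pm3/2$ from the signals above, multiply by $4$, and apply operation 1. The resulting bits tell us whether each integer sum is $1$, $-1$ or neither. A slot holds exactly one example if and only if all its tag sums are $\pm1$. In that case the remaining sums give the label and the digits of the example.

A circuit with $O(R(R+d\ell))$ gates selects the first such slot in a group. Using operation 2, we run this circuit on each group and then run the learner's $i$-th circuit on the selected examples. We apply operation 3 to its outputs and put

$$s_i(c)=\frac{2^{-\ell}}{8n}\Big(\frac12+\varphi_{i0}(c)+\sum_{j\ge1}\tilde\sigma_j\varphi_{ij}(c)\Big).$$

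The features are integers, and replacing $\sigma$ by $\tilde\sigma$ changes the bracket by at most $1/4$. So (6) holds for the next epoch. Finally, a cell $c$ in the output slot has activation $s_I(c)$.

There are at most $CTR^2$ gate slots, with total weight at most $CT\ell^5/n$. The other slots preceding the output slot obey the same bound. Their combined weight is less than one if $C_0$ is large. Each has weight at least $1/n$, so there are at most $n$ of them. This justifies the count of likely events in (5).

*Choice of the kernel.* There are finitely many assignments of marks, and finitely many placements of labelled examples in cells. For each of them, the activations after the initial block are continuous functions of the two signals that this block produces. On $\Omega$, their limits as $\Xi\to\infty$ are nonzero. One finite $\Xi$ therefore preserves all their signs.

Now apply Lemma 4 with a sufficiently small tolerance, and let $\lambda_n$ be the smallest $\lambda_0$ over all assignments of marks. On $\Omega$ the sample is regular, the empirical hinge loss is zero, and the test point lies in an empty cell. The prediction at the test point is

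- $g_I(X_{n+1})$ in the output slot,
- $g_{i-1}(X_{n+1})$ in a reading slot of epoch $i$,
- $+1$ in a gate slot.

*The risk.* Let $\Gamma=1$ if $\Omega$ fails or the test point lies in the initial block. Otherwise let $\Gamma$ be $|\eta(X_{n+1})|$ times the indicator that the prediction just listed differs from $g^*(X_{n+1})$. Then $\mathbb E\,\mathcal E(\operatorname{sign}\hat f_n)\le\mathbb E\Gamma$.

Which example is the first to be alone in a slot of a given group is determined by the marks of the points. These marks are independent of the data. If a group has no such example, which happens only outside $\Omega$, give it a fresh one for the purpose of the analysis. The selected examples are then independent with law $P$, and independent of the test point and its mark. Summing over the kinds of slots gives

$$\mathbb E\Gamma\le\frac Cn+\frac{C\ell^3}n+\frac Rn+\sum_{i=1}^I\frac{2^iR}{n}e_{i-1}+\frac{CT\ell^5}n\Delta+e_I .$$

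This proves (3).

*A deterministic kernel.* Take a finite $n^{-2}$-net, in total variation, inside the given family. The variable $\Gamma$ depends only on the sample, the test point and the marks of their cells. Changing the mark of one cell therefore changes $\mathbb E[\Gamma\mid\text{cell marks}]$ by at most $(n+1)\Lambda/G$. By the Efron–Stein inequality, this conditional expectation has variance at most $(n+1)^2\Lambda^2/G$.

For $G$ large enough, some assignment of marks thus gives $\mathbb E[\Gamma\mid\text{cell marks}]\le\mathbb E\Gamma+1/n$ for every member of the net. Changing $P$ by $n^{-2}$ in total variation changes the expected excess error of any procedure using at most $n$ examples by $O(1/n)$. It changes $\Delta$ by $O(n^{-2})$. So (3) holds on the whole family after enlarging $C_0$. The empirical hinge loss is zero for every regular sample, whatever the marks. ■

The first supporting lemma connects the recursion with the SVM.

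**Lemma 4.** *For any $\psi$ and any $\zeta>0$, there are a kernel of finite rank and $\lambda_0>0$ with the following property. For every regular sample and $0<\lambda\le\lambda_0$, every minimizer of (1) has zero empirical hinge loss and is within $\zeta$ of $a_c+\alpha_c$ on each cell $c$.*

**Proof.** Let $\psi_c$ be the function equal to $0$ on cells before $c$, to $1$ on $c$, and to $\psi(c'',c)$ on each later cell $c''$. For $0<\omega<1$ define

$$K(x,x')=\sum_{c=1}^G\omega^{-c}\psi_c(x)\psi_c(x').$$

The $\psi_c$ are linearly independent, so $h=\sum_c\gamma_c\psi_c$ has squared norm $\sum_c\omega^c\gamma_c^2$.

Fix a regular sample. Let $(\hat b,\hat\gamma)$ minimize this norm subject to $Y_if(X_i)\ge1$ for all $i$. The pair $(b,\alpha)$ from (4) is feasible. We show that $(\hat b,\hat\gamma)\to(b,\alpha)$ as $\omega\to0$.

Let $c^*$ be the first cell with label $-b$. Then $\alpha_c=0$ for $c<c^*$ and $|\alpha_{c^*}|=2$. Comparing the objective values gives $\hat\gamma_c=O(\sqrt\omega)$ for $c<c^*$, and $|\hat\gamma_{c^*}|\le2+O(\omega)$. The constraint at the first occupied cell now gives $b\hat b\ge1-O(\sqrt\omega)$. The constraint at $c^*$ gives $b\hat b\le1+O(\sqrt\omega)$. Hence $\hat b\to b$.

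Suppose inductively that $\hat\gamma_{c'}\to\alpha_{c'}$ for all $c'<c$. Keep these coefficients and $\hat b$, and continue from cell $c$ by the rule (4). This gives a feasible point with bounded coefficients. Its $c$-th coefficient $\gamma_c'$ tends to $\alpha_c$ by continuity. Optimality gives $\hat\gamma_c^2\le\gamma_c'^2+O(\omega)$. Given the earlier coefficients, the constraint at $c$ restricts the $c$-th coefficient to an interval, whose point nearest to zero is $\gamma_c'$. Therefore

$$(\hat\gamma_c-\gamma_c')^2\le\hat\gamma_c^2-\gamma_c'^2=O(\omega).$$

This completes the induction. There are finitely many placements of labelled examples in cells, so one $\omega$ gives accuracy $\zeta$ for all of them.

Fix this $\omega$. Let $J^*$ be the constrained minimum and let $\nu_i\ge0$ be Lagrange multipliers. Then $\|h\|^2+\sum_i\nu_i(1-Y_if(X_i))\ge J^*$ for every $f$. If $1/(n\lambda)>\max_i\nu_i$, it follows that (1) is at least $\lambda J^*$, with equality exactly at the constrained minimizers. By finiteness again, one $\lambda_0$ suffices. ■

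The next lemma extracts exact constants from random labels.

**Lemma 5.** *There is an initial block of slots, of total weight at most $CR^3/n$, with the following property. On the intersection of at most $CR$ likely events, both labels occur, and the block produces two signals that tend to $1$ and to $b$ as $\Xi\to\infty$.*

**Proof.** In every slot of this block, the activation of a cell is a starting value plus the sum of the earlier responses in the same slot. An example with label $y$ changes this running value from $a$ to $y\max(1,ya)$.

We first compute the positive part of a signal. Given a signal $z$ and $\pi\in\{\pm1\}$, take an anchored slot of weight $1/n$ with starting value $b+\Xi\pi z$. Let its output be $-\pi/\Xi$ times the sum of its responses.

If $z\ne0$ and the slot contains the label $-\operatorname{sign}(\pi z)$, the running value ends at $\pm1$. Otherwise it ends within $2$ of where it started. The output is therefore within $2/\Xi$ of

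$$z\cdot\mathbb 1\{\text{the slot contains the label }-\operatorname{sign}(\pi z)\}. \tag{7}$$

For fixed contents of the slot, (7) is continuous in $z$. So we may use (7) when computing limits of finite compositions of such slots.

Take registers indexed by $-2R,\dots,2R$. Initially register $0$ holds $z$ and the others hold zero. In round $t=1,\dots,2R$, apply (7) to each register, with a new slot and $\pi=(-1)^t$. Subtract the output from that register and add it to the register whose index differs by $-\pi$. Exactly one register carries the value $z$ at any time, and its path depends only on the sign of $z$ and the contents of the slots.

In the Poisson model, if $z>0$, the value steps right with probability $1-e^{-\mu_+}$ in odd rounds. It steps left with probability $1-e^{-\mu_-}$ in even rounds. The steps are independent, and the two probabilities differ by at least $1/(eL)$. For $z<0$ the probabilities are interchanged.

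By Hoeffding's inequality, the final index has the strict sign of $z$ in both cases, except with probability $2\exp(-R/(eL)^2)$. On this likely event, the sum of the registers with positive index equals $z_+$ for every $z$.

Now begin the block with $R$ slots of weight $1/n$ that are not anchored and have starting value $b$. Their running values stay in $\{\pm1\}$, so their response sums $v_1,\dots,v_R$ lie in $\{0,-2b\}$. Both labels have probability at least $1/L$. It is therefore likely that each label occurs as the only example in one of these slots. Then some $v_j$ equals $-2b$.

Since $\max(v,v')=v+(v'-v)_+$, we can compute $m_\pm=\max_j(\pm v_j)_+$ with $2R$ positive parts. The required signals are $(m_++m_-)/2=1$ and $(m_--m_+)/2=b$. Each positive part uses $O(R^2)$ slots. ■

The slots of Lemma 5 may predict the wrong label, so we can afford only a few of them. All remaining operations keep the activation positive.

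**Lemma 6.** *On likely events, one for each gate slot, the following holds. From any signal $z\ge-1$, four gate slots with activations at least $1/3$ produce a signal $M(z)$ with*

$$|M(z)-\mu\min(z,1)|\le\delta(1+|z|). \tag{8}$$

*Operations 1 and 2 each require two uses of $M$.*

**Proof.** Let $N_\pm$ be the numbers of positive and negative examples in a gate slot. By Bernstein's inequality and the choice of $N$, it is likely that $|N_\pm/N-\mu_\pm|\le\delta/38$. Give all cells of the slot the same activation $a>0$. The sum of their responses, divided by $N$, is

$$A(a)=\frac{N_+}N(1-a)_+-\frac{N_-}N(1+a).$$

This is within $(2+a)\delta/38$ of $\mu_+(1-a)_+-\mu_-(1+a)$. Using four different slots, put

$$M(z)=3\Big[A\big(\tfrac23\big)-A\big(\tfrac53\big)-A\big(\tfrac{z+2}3\big)+A\big(\tfrac{z+5}3\big)\Big].$$

The terms in $\mu_-$ cancel. The terms in $\mu_+$ give $\mu(1-(1-z)_+)=\mu\min(z,1)$. The error is at most $(38+2|z|)\delta/38$, which proves (8).

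For operation 1, put $B=12R$. If $1\le|z|\le B$, then

$$B\Big[M\Big(1+\frac{z+1}B\Big)-M\Big(1+\frac zB\Big)\Big]$$

is within $8B\delta\le1/(8L)$ of $\mu\mathbb 1\{z<0\}$.

For operation 2, let $v_1,v_2$ encode two bits, and put $z=4L(v_1+v_2)-2$. Then $z\in[-3,-1]$ if both bits are zero, and $z\in[1,8L]$ otherwise. Apply operation 1 to $z$. ■

An encoded bit has an unknown scale $\mu$ and an error of constant size. Locating a decision boundary needs much greater precision. We obtain it by feedback.

**Lemma 7.** *Operation 3 can be carried out with at most $CR^2$ uses of $M$, all with arguments at least $-1$.*

**Proof.** Every occurrence of $M$ below uses new slots. Put $q=1-1/(8L)$ and $\tau_t=10L\delta q^t$.

We first build a switch that is almost exactly zero when $\sigma=0$. Let $v$ encode $1-\sigma$; it is obtained by operation 2. For a signal $w\in[0,1/2]$, put

$$z_0=M(w+3Lv)-M(3Lv).$$

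If $\sigma=1$, both arguments lie in $[-1,1]$. If $\sigma=0$, both lie in $[1,4L]$. By (8), $|z_0-\sigma\mu w|\le\tau_0$. In particular, $-\tau_0\le z_0\le1$. Now iterate

$$z_{t+1}=z_t-\tau_tM(z_t/\tau_t),\qquad t=0,\dots,R-1 .$$

If $|z_t|\le\tau_t$, then $|z_{t+1}|\le(1-\mu+2\delta)\tau_t\le\tau_{t+1}$. If $z_t>\tau_t$, then

$$z_{t+1}\ge(1-\delta)z_t-(\mu+\delta)\tau_t\ge-2\delta\tau_t\ge-\tau_{t+1}.$$

So every argument of $M$ is at least $-1$.

As long as $|z_t|\le2$, a step has size at most $2\tau_t+2\delta$. These bounds sum to at most $16L\tau_0+2R\delta<1$, so $|z_t|\le2$ throughout. Write $Z(w)=z_R$. We have shown that

$$|Z(w)-\sigma\mu w|\le17L\tau_0+2R\delta\le\frac1{64L},$$

and that $|Z(w)|\le\tau_R$ when $\sigma=0$. For $|w|\le1/4$, the signal $W_\sigma(w)=Z(w+1/4)-Z(1/4)$ therefore satisfies

$$|W_\sigma(w)-\sigma\mu w|\le\frac1{32L},\qquad |W_\sigma(w)|\le q^R\ \text{ if }\sigma=0 . \tag{9}$$

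Next we use two such switches, one for $\sigma$ and one for $1-\sigma$, to drain a remainder that starts at one. Put $\xi_0=1$ and

$$U_t=q^tW_\sigma\Big(\frac{\xi_t}{4q^t}\Big),\qquad U_t'=q^tW_{1-\sigma}\Big(\frac{\xi_t}{4q^t}\Big),\qquad\xi_{t+1}=\xi_t-U_t-U_t' .$$

If $|\xi_t|\le q^t$, then (9) gives

$$|\xi_{t+1}|\le\Big(1-\frac\mu4+\frac1{16L}\Big)q^t\le q^{t+1}.$$

So all arguments are admissible and $|\xi_R|\le q^R$.

Let $\tilde\sigma=\sum_{t<R}U_t$. If $\sigma=0$, then $|\tilde\sigma|\le Rq^R$. If $\sigma=1$, then $\tilde\sigma=1-\xi_R-\sum_{t<R}U_t'$, and so $|\tilde\sigma-1|\le(R+1)q^R$. Both errors are at most $2^{-\ell-2}$ by the choice of $R$. ■

## Appendix A.

**Proof of Lemma 3.** Here constants depend only on $d,r,L$. The learner refines a piecewise polynomial by local votes, in the spirit of the boundary estimators of Korostelev and Tsybakov (1993) and Castro and Nowak (2008). Let $k=2^i$. For bounded $k$ a constant classifier suffices, so assume that $k$ is large. We first treat $\rho$ as known and the coordinates as exact.

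*One stage.* Put $J=\lceil i/(1+\rho)\rceil$ and $\varepsilon_j=2^{-j}$. Start from $p_1=1/2$. Stage $j<J$ uses $\lfloor k/(2J)\rfloor$ fresh examples. It receives a piecewise polynomial $p_j$ with $\|p_j-\theta\|_\infty\le\varepsilon_j$, and either halves this bound or stops and returns $p_j$.

Write $a=\varepsilon_j/32$. Let $h_j$ be the largest power of two not exceeding $(a/L)^{\rho/(d-1)}$. Divide $[0,1)^{d-1}$ into cubes of side $h_j$. These grids are nested and have at most $Ck$ cubes.

By Condition B, on each cube $\theta-p_j$ is within $a$ of a polynomial of degree at most $r$ bounded by $2\varepsilon_j$. By equivalence of norms on polynomials, a fixed dyadic subdivision of the cube makes the oscillation of $\theta-p_j$ at most $3a$ on each subcube $S$. Consider the boxes

$$B_{S,t}=\{x:\ u\in S,\ ta\le x_d-p_j(u)<(t+1)a\},\qquad t=-40,\dots,40 .$$

Suppose a box contains $m$ examples. Call it positive if their labels sum to more than $\sqrt{8m\log k}$, and negative if they sum to less than $-\sqrt{8m\log k}$. For each $S$, look for an index $t_S$ such that $B_{S,t_S}$ is negative and $B_{S,t_S+7}$ is positive. If some $S$ has none, stop.

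By Hoeffding's inequality, with probability at least $1-C/k$, every label sum in every stage is within $\sqrt{8m\log k}$ of its conditional mean given the positions and the earlier stages. A positive box then contains a point above $\theta$, and a negative box contains a point below it. With the oscillation bound, this gives

$$|\theta-p_j-(t_S+4)a|\le7a\quad\text{on }S .$$

Fix a finite $1/32$-net, with dyadic coefficients, for the polynomials of degree at most $r$ bounded by $2$ on the unit cube. On each cube of the grid, choose a member $p$ of the net, rescaled to that cube, with $|\varepsilon_jp-(t_S+4)a|\le9a$ on every subcube $S$. Stop if there is none. On the event above there is one, because some member has $|\varepsilon_jp-(\theta-p_j)|\le2a$. The choice is made by a fixed finite table. Then $p_{j+1}=p_j+\varepsilon_jp$ has error at most $16a=\varepsilon_{j+1}$.

*When the stages stop.* For a subcube $S$, let $t=\lfloor a^{-1}\inf_S(\theta-p_j)\rfloor-2$. The boxes $B_{S,t}$ and $B_{S,t+7}$ lie in the unit cube, on opposite sides of $\theta$, at vertical distance at least $a$ from it. Each has probability at least $c\varepsilon_j^{1+\rho}$, and $|\eta|\ge c\varepsilon_j^{\kappa-1}$ on it. Apply Chernoff's bound to their counts. With probability at least $1-C/k$, no stage stops while

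$$k\varepsilon_j^{2\kappa-1+\rho}\ge C\log^2k .$$

Also $\varepsilon_J\le k^{-1/(1+\rho)}$. So the returned function $\hat p$ satisfies

$$\|\hat p-\theta\|_\infty\le C(\log^2k/k)^{1/(2\kappa-1+\rho)}.$$

By Condition A, the excess error of $\operatorname{sign}(x_d-\hat p(u))$ is at most a constant times the $\kappa$-th power of this bound.

*Truncation.* Keep only $3i+C$ digits of each coordinate. This does not change membership of the subcubes. Each $p_j$ has Lipschitz constant at most $Ck$ on its cubes, so truncation changes $x_d-p_j(u)$ by at most $Ck^{-2}$. With probability at least $1-C/k$, no example changes its box. Truncating the test point affects only the constant in the error bound.

*Adaptation.* Run the procedure on the first half of the sample for each multiple of $1/i$ in $[0,L+1]$ in place of $\rho$. The approximation property in Condition B persists when $\rho$ is increased. Rounding $\rho$ up to this grid changes the rate by a bounded factor. Select the candidate with the fewest errors on the second half of the sample.

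Condition A implies $Q(g\ne g^*)\le C\mathcal E(g)^{1/\kappa}$. By Bernstein's and Young's inequalities, with probability at least $1-C/k$ the empirical excess error of each candidate $g$ is within

$$\tfrac12\mathcal E(g)+C(\log k/k)^{\kappa/(2\kappa-1)}$$

of $\mathcal E(g)$. The selected candidate thus obeys the same rate, and the bound on $e_i$ follows.

*Size.* In the monomial basis, all coefficients are dyadic numbers with $O(\log k)$ bits, whatever the data. Output them in two's complement on a common grid of at most $Ck$ cubes. After multiplication by a power of two, $x_d-\hat p(u)$ at the truncated point is an affine function of the output bits. Its coefficients are integers whose absolute values sum to at most $k^C$. So a word length $\ell\le C\log n$ suffices.

There are $O(\log^2k)$ stages in all. A stage sorts the examples together with one record per cube, by cube index. It then scans the list, carrying the current polynomial and a bounded number of counters, and sorts again to collect the updated records. Evaluating a candidate on the second half is done in the same way. With sorting networks of $O(k\log^2k)$ comparators (Batcher, 1968), the circuit has at most $k(\log k)^C$ gates. Summing over $i\le I$ gives the bound on $T$. ■

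**Optimality of the exponent.** Let $L\ge2^\kappa$, let $Q$ be uniform, and let $\varepsilon$ be a small multiple of $n^{-1/(2\kappa-1+\rho)}$. Suppose $\rho=(d-1)/\beta$ with $\beta\le r+1$. Take a grid of side $h\asymp\varepsilon^{1/\beta}$. Let $\theta$ equal $1/2$ plus, on any subset of the cubes, a smooth nonnegative bump of height $c\varepsilon$. For $\rho=0$, take $h=1$ and the two boundaries $1/2$ and $1/2+\varepsilon$.

Put $\eta(x)=\frac12\operatorname{sign}(z)|z|^{\kappa-1}$. Here $z=x_d-\theta(u)$ when $|x_d-1/2|\le2\varepsilon$, and $z=x_d-1/2$ otherwise. Conditions A and B hold.

Two laws that differ on one cube give samples with Kullback–Leibler divergence at most $Cnh^{d-1}\varepsilon^{2\kappa-1}\le1$. Above that cube, the excess errors of any classifier under the two laws sum to at least $ch^{d-1}\varepsilon^\kappa$. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives a minimax risk of at least $c\varepsilon^\kappa$. ■
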